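\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the Wavelet-based Estimator of the Hurst Parameters of Fractional Brownian Sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Ding showed that least squares regression on the log-variances of wavelet coefficients gives asymptotically normal estimators of the Hurst parameters of a fractional Brownian sheet. Their argument arranges the coefficients into stationary vector sequences and applies the central limit theorem of Arcones. We give a short proof that quotes no central limit theorem. It reduces the problem to two averages of a function of one variable: the mean square gives the limiting covariance, and the mean absolute value bounds the error in the characteristic function. The same proof allows any number of sides of the observation window to grow, at unrelated speeds, and it restricts the Hurst parameters only in the growing directions.
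\end{abstract}

\section{Introduction}

Textures and other multidimensional signals often obey a scaling law whose exponent changes with the direction. A basic Gaussian model for such data is the fractional Brownian sheet (fBs) of Kamont \cite{Kamont}, which has one Hurst parameter $H_i$ for each coordinate axis. Confidence regions for these parameters require the limiting distribution of an estimator.

For one-dimensional signals, a standard estimator regresses the logarithm of the sample variance of the wavelet coefficients on the octave \cite{AbryVeitch}. Its asymptotic normality for fractional Brownian motion is due to Bardet \cite{Bardet2002} and Morales \cite{Morales}. Wu and Ding \cite{WuDing} extended the method to fBs. Their main result \cite[Theorem 4]{WuDing} is a central limit theorem as one side of the observation window grows, for a wavelet with $N>\max_i H_i+1/4$ vanishing moments. The proof groups the coefficients into stationary blocks, computes Hermite ranks, and invokes Arcones' vector form \cite{Arcones} of the Breuer--Major theorem \cite{BreuerMajor}.

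Our aim is to prove this result directly. We put the coefficients of all octaves into one Gaussian vector, with no ordering or grouping. A linear combination of the sample variances is a weighted sum of squares of its entries. The characteristic function of such a sum is controlled by the variance and by one absolute row sum. For fBs both split into products over the axes. What remains is a pair of one-dimensional limits, one given by H\"older's inequality and the other by dominated convergence.

The tools are classical. Diagonalizing a Gaussian quadratic form and bounding its eigenvalues by row sums is the method of Istas and Lang \cite{IstasLang} for quadratic variations; see also Viitasaari \cite{Viitasaari} and Aza\"is et al.\ \cite{Azais}. Moulines, Roueff and Taqqu \cite{MRT} applied an eigenvalue criterion to wavelet coefficients of time series. Abry and Didier \cite{AbryDidier} proved a fixed-octave limit theorem for operator fractional Brownian motion, with a covariance written, like ours, as a sum over lags. The decay of wavelet covariances goes back to \cite{TewfikKim,Dijkerman}. The product form of the covariance is noted in \cite{WuDing}, and such products underlie the limit theorems of \cite{RST,LMNP}. Our contribution is the reduction described above, and we prove each of these tools in the form we need.

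Section \ref{sec:prelim} contains one lemma on Gaussian vectors. In Section \ref{sec:est} we compute the covariance of the wavelet coefficients, state the main theorem (Theorem \ref{thm:main}) and prove it. Section \ref{sec:two} is a supplement on estimators whose weights vary with the window. Section \ref{sec:disc} compares the proof with earlier ones.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
The fBs with parameter $H\in(0,1)^d$ is the continuous centered Gaussian field $B^H$ on $\R_+^d$ with
\[
\E B^H(t)B^H(s)=\prod_{i=1}^d\tfrac12\bigl(t_i^{2H_i}+s_i^{2H_i}-|t_i-s_i|^{2H_i}\bigr).
\]
\end{definition}

Apart from L\'evy's continuity theorem and Slutsky's lemma, all the probability in the main proof is in the next statement.

\begin{lemma}\label{lem:gauss}
Let $(X_\alpha)$ be a finite centered Gaussian vector with covariance matrix $R=(r_{\alpha\beta})$, and let $w_\alpha$ be real numbers. Put
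\[
Q=\sum_\alpha w_\alpha(X_\alpha^2-\E X_\alpha^2),\qquad
s^2=2\sum_{\alpha,\beta}w_\alpha w_\beta r_{\alpha\beta}^2,\qquad
\delta=\max_\alpha\sum_\beta|r_{\alpha\beta}w_\beta| .
\]
Then $\Var Q=s^2$, and $\E e^{\ii Q}=\exp(-s^2/2+\theta)$ with $|\theta|\le\delta s^2$.
\end{lemma}

\begin{proof}
Let $\Omega=\diag(w_\alpha)$, and let $\lambda_\nu$ be the eigenvalues of the symmetric matrix $R^{1/2}\Omega R^{1/2}$. Write $X$, in law, as $R^{1/2}$ times a standard Gaussian vector and diagonalize. This gives
\begin{equation}\label{eq:chi}
Q\overset{d}{=}\sum_\nu\lambda_\nu(Z_\nu^2-1),\qquad Z_\nu\ \text{independent standard normal}.
\end{equation}
The $\lambda_\nu$ are also the eigenvalues of $R\Omega$. Hence $\Var Q=2\sum\lambda_\nu^2=2\tr(R\Omega)^2=s^2$. Looking at the largest coordinate of an eigenvector of $R\Omega$ shows that $|\lambda_\nu|\le\delta$.

Next, $\E e^{\ii\lambda(Z_\nu^2-1)}=e^{g(\lambda)}$ with $g(\lambda)=-\ii\lambda-\frac12\log(1-2\ii\lambda)$. We have $g(0)=g'(0)=0$, $g''(0)=-2$ and $|g'''|\le8$ on $\R$, so $|g(\lambda)+\lambda^2|\le\frac43|\lambda|^3$. Summing over $\nu$ gives $|\theta|\le\frac43\delta\sum\lambda_\nu^2\le\delta s^2$.
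\end{proof}

\section{Wavelet-based estimator}\label{sec:est}

\subsection{Wavelet coefficients and their covariance}

Let $\psi\in L^2(\R)$ be real, nonzero and supported in $[-M,M]$. Suppose that $\int t^q\psi(t)\,dt=0$ for $0\le q<N$, where $N\ge1$. Put $\psi_{j,k}(t)=2^{-j/2}\psi(2^{-j}t-k)$. For $J,K\in\Z^d$ with all $k_i\ge M$, the wavelet coefficients
\[
d_{B^H}(J,K)=\int B^H(t)\prod_{i=1}^d\psi_{j_i,k_i}(t_i)\,dt
\]
are jointly centered Gaussian. Fix octaves $J_l=(j_{l,1},\dots,j_{l,d})\in\Z^d$, $1\le l\le m$, and define
\[
\rho_i^{lh}(x)=-\frac12\iint\psi_{j_{l,i},0}(t)\,\psi_{j_{h,i},0}(s)\,|x+t-s|^{2H_i}\,dt\,ds,\qquad x\in\R .
\]

\begin{proposition}\label{prop:coef}
The following hold.

(i) $\E\, d_{B^H}(J_l,K)\,d_{B^H}(J_h,K')=\prod_{i}\rho_i^{lh}(2^{j_{l,i}}k_i-2^{j_{h,i}}k_i')$.

(ii) $\mu_l:=\E\, d_{B^H}^2(J_l,K)=C_{B^H}\,2^{\sum_i j_{l,i}(2H_i+1)}$, where $C_{B^H}>0$ does not depend on $l$ or $K$.

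(iii) $|\rho_i^{lh}(x)|\le C(1+|x|)^{2H_i-2N}$, where $C$ depends only on $\psi$, $N$ and the octaves.
\end{proposition}

\begin{proof}
(i) By Fubini's theorem the covariance is a product of $d$ double integrals. In each of them the terms $t_i^{2H_i}$ and $s_i^{2H_i}$ drop out because $\int\psi=0$. A translation of both variables gives the stated factor.

(ii) Put $q_i(f)=-\frac12\iint f(t)f(s)|t-s|^{2H_i}dt\,ds$. A dilation gives $\rho_i^{ll}(0)=2^{j_{l,i}(2H_i+1)}q_i(\psi)$, so the formula holds with $C_{B^H}=\prod_i q_i(\psi)$. By scaling, $|x|^{2H_i}=2c_i\int(1-\cos x\xi)|\xi|^{-1-2H_i}d\xi$ for some $c_i>0$. Hence, for real, compactly supported $f\in L^2$ with $\int f=0$,
\begin{equation}\label{eq:fourier}
q_i(f)=c_i\int|\hat f(\xi)|^2|\xi|^{-1-2H_i}d\xi .
\end{equation}
In particular $q_i(\psi)>0$.

(iii) On the support of the integrand, $|t-s|\le b:=M(2^{j_{l,i}}+2^{j_{h,i}})$. So $\rho_i^{lh}$ is bounded for $|x|\le2b$. For $|x|>2b$, expand $|x+t-s|^{2H_i}$ in powers of $t-s$ up to degree $2N-1$. Every monomial of the Taylor polynomial has degree less than $N$ in $t$ or in $s$, so it integrates to zero. The remainder is $O(|x|^{2H_i-2N})$, uniformly in $H_i$.
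\end{proof}

\subsection{The estimator and its asymptotic distribution}

The field is observed on $\prod_i[0,T_i]$. The available translations along axis $i$ at octave $J_l$, and their number, are
\[
I_{l,i}=\{k\in\Z:\ M\le k\le2^{-j_{l,i}}T_i-M\},\qquad n_{l,i}=\#I_{l,i}=2^{-j_{l,i}}T_i+O(1).
\]
We assume that these sets are nonempty, and put $I_l=\prod_iI_{l,i}$ and $n_{J_l}=\prod_in_{l,i}$. The sample variances and their logarithms are
\[
S_l=\frac1{n_{J_l}}\sum_{K\in I_l}d_{B^H}^2(J_l,K),\qquad L=(\log_2S_1,\dots,\log_2S_m)'.
\]
Write $S=(S_l)$ and $\mu=(\mu_l)$. Let $A$ be the matrix with rows $(J_l,1)$, assumed to have rank $d+1$. For a fixed invertible weight matrix $\Sigma$ with $A'\Sigma^{-1}A$ invertible, the estimator of \cite{WuDing} is
\[
\hat H=\tfrac12(PL-\mathbf1),\qquad P=(A'\Sigma^{-1}A)^{-1}A'\Sigma^{-1}.
\]
Its target is $U=(H_1,\dots,H_d,\frac12\log_2C_{B^H}-\frac12)'$. Proposition \ref{prop:coef}(ii) says that $\log_2\mu=A(2U+\mathbf1)$. Since $PA$ is the identity,
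\begin{equation}\label{eq:linear}
\hat H-U=\tfrac12P\,(L-\log_2\mu).
\end{equation}

The two averages that govern the proof are
\begin{align*}
V_i^{lh}&=\frac1{n_{l,i}n_{h,i}}\sum_{k\in I_{l,i}}\sum_{k'\in I_{h,i}}\rho_i^{lh}(2^{j_{l,i}}k-2^{j_{h,i}}k')^2,\\
W_i^{lh}&=\max_{k\in I_{l,i}}\ \frac1{n_{h,i}}\sum_{k'\in I_{h,i}}\bigl|\rho_i^{lh}(2^{j_{l,i}}k-2^{j_{h,i}}k')\bigr| .
\end{align*}
They depend on the window only through $T_i$. We also put
\[
v_i^{lh}=2^{j-j_{m,i}}\sum_{z\in\Z}\rho_i^{lh}(2^jz)^2,\qquad j=\min(j_{l,i},j_{h,i}).
\]

\begin{theorem}\label{thm:main}
Let $\Gamma\subset\{1,\dots,d\}$ be nonempty, and suppose that $N>H_i+1/4$ for $i\in\Gamma$. Let $T_i\to\infty$ for every $i\in\Gamma$, the other sides being fixed, and put $n=\prod_{i\in\Gamma}n_{m,i}$. Then
\[
\sqrt n\,(\hat H-U)\overset{d}{\to}\mathcal N\bigl(0,\tfrac14P\,\Sigma_L P'\bigr).
\]
Here $\Sigma_L=D\Sigma_SD$, $D=\log_2e\cdot\diag(\mu_1^{-1},\dots,\mu_m^{-1})$, and $\Sigma_S$ has the entries
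\begin{equation}\label{eq:sigma}
\sigma_{l,h}^2=2\prod_{i\in\Gamma}v_i^{lh}\prod_{i\notin\Gamma}V_i^{lh}.
\end{equation}
\end{theorem}

\begin{remark}
The case $\Gamma=\{c\}$ is \cite[Theorem 4]{WuDing}. That paper also takes $\psi$ orthonormal, $J_1<\dots<J_m$ and, for ease of notation, $M\le1$. It writes $\sigma_{l,h}^2$ differently, and we check that the two expressions agree.

Put $u_l=2^{j_{m,c}-j_{l,c}}$. Let $Y_{l,r}$ be the average of $d_{B^H}^2(J_l,K)$ over $u_lr<k_c\le u_l(r+1)$ and $k_i\in I_{l,i}$, $i\ne c$. The expression in \cite[Lemma 7]{WuDing} is the sum of $\Cov(Y_{l,r},Y_{h,r'})$ over all pairs $r,r'\ge0$ with $rr'=0$. By symmetry take $l\le h$. The variance formula of Lemma \ref{lem:gauss}, polarized, gives
\[
\Cov(Y_{l,r},Y_{h,r'})=\frac{2}{u_lu_h}\prod_{i\ne c}V_i^{lh}\,\sum_{k'=1}^{u_h}\sum_{k=1}^{u_l}\rho_c^{lh}\bigl(2^{j_{l,c}}(k+u_l(r-r'))-2^{j_{h,c}}k'\bigr)^2 .
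\]
In the sum over pairs, $k+u_l(r-r')$ runs once through $\Z$. So each of the $u_h$ values of $k'$ contributes $\sum_z\rho_c^{lh}(2^{j_{l,c}}z)^2=u_lv_c^{lh}$, and the total is \eqref{eq:sigma}.
\end{remark}

\begin{remark}
For $\Gamma=\{1,\dots,d\}$ the theorem gives the rate $(T_1\cdots T_d)^{-1/2}$, which is stated without proof in \cite[Remark 3]{WuDing}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first treat one axis.

\begin{lemma}\label{lem:axis}
If $N>H_i+1/4$, then $\sqrt{n_{m,i}}\,W_i^{lh}\to0$ and $n_{m,i}V_i^{lh}\to v_i^{lh}<\infty$ as $T_i\to\infty$.
\end{lemma}

\begin{proof}
Drop the index $i$, and write $\rho=\rho^{lh}$ and $j=\min(j_l,j_h)$. Since $2N-2H>1/2$, Proposition \ref{prop:coef}(iii) gives a $p\in(1,2)$ with $\sum_z|\rho(2^jz)|^p<\infty$. For fixed $k$, the numbers $2^{j_l}k-2^{j_h}k'$ are distinct points of $2^j\Z$. H\"older's inequality therefore gives $W^{lh}=O(n_h^{-1/p})=o(n_m^{-1/2})$.

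Both $V^{lh}$ and $v^{lh}$ are symmetric in $l,h$, because $\rho^{hl}(x)=\rho^{lh}(-x)$. So let $j=j_l\le j_h$. Grouping the pairs $(k,k')$ by the integer $z=k-2^{j_h-j}k'$ gives
\begin{equation}\label{eq:count}
n_lV^{lh}=\sum_{z\in\Z}\pi_T(z)\,\rho(2^jz)^2,
\end{equation}
where $\pi_T(z)\in[0,1]$ is the fraction of $k'\in I_h$ for which $z+2^{j_h-j}k'\in I_l$. This condition can fail only when $2^{j_h}k'$ is within $2^j(M+|z|)$ of $0$ or $T$. Hence $\pi_T(z)\to1$ for each $z$. Dominated convergence and $n_m/n_l\to2^{j-j_m}$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $a\in\R^m$. Apply Lemma \ref{lem:gauss} to all the available coefficients, with
\begin{equation}\label{eq:weights}
X_{(l,K)}=d_{B^H}(J_l,K),\qquad w_{(l,K)}=\sqrt n\,a_l/n_{J_l}\qquad(1\le l\le m,\ K\in I_l).
\end{equation}
Then $Q=\sqrt n\,a'(S-\mu)$. By Proposition \ref{prop:coef}(i) the sums over $K$ factor over the axes, and Lemma \ref{lem:axis} gives
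\[
s^2=2n\sum_{l,h}a_la_h\prod_{i=1}^dV_i^{lh}\to a'\Sigma_Sa,\qquad
\delta\le\sqrt n\,\max_l\sum_h|a_h|\prod_{i=1}^dW_i^{lh}\to0 .
\]
Thus $\E e^{\ii\sqrt n\,a'(S-\mu)}\to e^{-a'\Sigma_Sa/2}$ for every $a$. By L\'evy's theorem, $\sqrt n(S-\mu)\overset{d}{\to}\mathcal N(0,\Sigma_S)$.

In particular $S\to\mu$ in probability. Since each $\mu_l>0$, we have $L-\log_2\mu=(D+o_{\mathbb P}(1))(S-\mu)$. Slutsky's lemma gives
\begin{equation}\label{eq:Lclt}
\sqrt n\,(L-\log_2\mu)\overset{d}{\to}\mathcal N(0,\Sigma_L),
\end{equation}
and the theorem follows from \eqref{eq:linear}.
\end{proof}

\subsection{Generalized least squares and the two-step estimator}\label{sec:two}

The proof of the main theorem is now complete. As a supplement we treat the two varying weight matrices of \cite[Remark 2 and Theorem 5]{WuDing}. Generalized least squares (GLS) uses $\Sigma=\Var L$. The two-step estimator, whose idea comes from Bardet \cite{Bardet2000}, uses $\Sigma=G(\hat H_o)$. Here $\hat H_o$ is the ordinary least squares estimate of $H$, and
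\[
G(H)=\Bigl(\frac{2(\log_2e)^2}{\mu_l\mu_h}\prod_{i=1}^dV_i^{lh}\Bigr)_{l,h}.
\]
The two-step estimator is set to $0$ when these formulas are undefined.

\begin{theorem}\label{thm:two}
In Theorem \ref{thm:main}, suppose also that the $\psi_{j,k}$ are orthonormal and the $J_l$ are distinct. Then $\Sigma_L$ is positive definite. For both the GLS and the two-step estimator,
\[
\sqrt n\,(\hat H-U)\overset{d}{\to}\mathcal N\bigl(0,\tfrac14(A'\Sigma_L^{-1}A)^{-1}\bigr).
\]
\end{theorem}

\begin{proof}
The matrix $P$ is continuous in $\Sigma$ and is unchanged when $\Sigma$ is multiplied by $n$. By \eqref{eq:linear}, \eqref{eq:Lclt} and Slutsky's lemma, it suffices to prove the following three facts.

(a) \emph{$\Sigma_L$ is positive definite.} Fix $i$. Let $f$ be a linear combination of the $\psi_{j_{l,i},k}$, $1\le l\le m$, $k\in I_{l,i}$, with $\|f\|_2=1$. The supports of these orthonormal functions have bounded overlap, so the Cauchy--Schwarz inequality gives
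\[
\|f(\cdot+y)-f\|_2^2\le C\max_l\|\psi_{j_{l,i},0}(\cdot+y)-\psi_{j_{l,i},0}\|_2^2 .
\]
The right side is at most $1$ for $|y|\le\eta$, where $\eta>0$ does not depend on $f$ or $T$. By Plancherel's theorem, $\int|\hat f(\xi)|^2\cos(y\xi)\,d\xi\ge\pi$ for these $y$. Average over $y$ with a smooth even probability density $\phi$ supported in $[-\eta,\eta]$. Since $\hat\phi(\xi)\le C|\xi|^{-1-2H_i}$, formula \eqref{eq:fourier} gives $q_i(f)\ge\varepsilon_i>0$, uniformly in $f$ and $T$.

The covariance matrix $R$ of the vector in \eqref{eq:weights} is a principal submatrix of the Kronecker product of the matrices of the forms $q_i$. So its eigenvalues are at least $\varepsilon=\prod_i\varepsilon_i$, and
\[
s^2=2\tr(R\,\Omega R\,\Omega)\ge2\varepsilon^2\tr\Omega^2=2\varepsilon^2\sum_l a_l^2\,n/n_{J_l}.
\]
Each ratio $n/n_{J_l}$ has a positive limit, so $a'\Sigma_Sa>0$ for $a\ne0$.

(b) \emph{$nG(\hat H_o)\to\Sigma_L$ in probability.} The quantities $\rho_i^{lh}(x)$ and $\mu_l$ are continuous in $H$, and the constant in Proposition \ref{prop:coef}(iii) does not depend on $H$. Dominated convergence in \eqref{eq:count} therefore gives $nG(H^{(T)})\to\Sigma_L$ whenever $H^{(T)}\to H$. By Theorem \ref{thm:main}, $\hat H_o\to H$ in probability, and the claim follows.

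(c) \emph{$n\Var L\to\Sigma_L$.} In view of \eqref{eq:Lclt}, it is enough to bound $\sqrt n\log Y$ in $L^3$, where $Y=S_l/\mu_l$. With $\log^-y=\max(-\log y,0)$, we have
\[
|\log Y|\le2|Y-1|(1+\log^-Y).
\]
The variable $\sqrt n(Y-1)$ has the form \eqref{eq:chi} with $\sum\lambda_\nu^2$ bounded. So its cumulants, and hence its sixth moment, are bounded. Also $Y$ is an average of $\chi_1^2$ variables and $\log^-$ is convex, so $\|\log^-Y\|_6\le\|\log^-Z_1^2\|_6<\infty$. H\"older's inequality gives the required bound.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with the original proof}
In \cite{WuDing} the normality comes from Arcones' theorem, which covers arbitrary square-integrable functions of a stationary Gaussian vector sequence. Using it takes two block constructions, two lemmas on Hermite rank from \cite{Morales}, and a reduction to sample sizes with $n_{l,c}=u_ln_{m,c}$. The decay of the covariances is quoted as well. None of these inputs is used here. Lemma \ref{lem:gauss} does not ask for stationarity, so the octaves never have to be aligned. Their unequal spacings enter only through the weights $\pi_T$ in \eqref{eq:count}.

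\paragraph{Comparison with one-parameter proofs}
The wavelet argument of \cite{MRT} also rests on an eigenvalue bound, but it goes through within-scale and between-scale spectral densities, which are bounded under the hypotheses of that paper. Both \cite{MRT} and \cite{AbryDidier} assume a decay of $\hat\psi$ that excludes the Haar wavelet, and \cite{AbryDidier} requires $N\ge2$. Those papers treat other classes of processes, and their hypotheses do not cover the full range of Theorem \ref{thm:main}. The single application of H\"older's inequality in Lemma \ref{lem:axis} replaces the spectral analysis. It needs no smoothness of $\psi$, and it includes the Haar wavelet with $1/2<H_c<3/4$, where the covariances are not summable.

\paragraph{Scope}
As in \cite{WuDing}, the theorems concern coefficients computed from the continuously observed field. They do not address the bias caused by sampling on a grid, which is visible in the simulations of that paper.

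\section{Conclusions}

The asymptotic normality of the wavelet-based estimator for fBs follows from one estimate for the characteristic function of a Gaussian sum of squares and two elementary limits along a single axis. The argument proves the theorem of Wu and Ding with the same limiting covariance. With no further work, it covers windows that grow in several directions, unordered sets of octaves, and wavelets that are neither smooth nor orthonormal.

\end{document}
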